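\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\title{\bf Centralized Equilibria of Nonlinear Open-Loop Mean Field Stackelberg Games Need Not Decentralize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper examines the passage from centralized to decentralized strategies in the nonlinear open-loop mean field Stackelberg game of Huang and Huang. We construct smooth scalar games that satisfy their hypotheses, in which the leader observes a Brownian motion of her own that enters neither the dynamics nor the costs. Each game has a unique centralized equilibrium for every number $N$ of followers. In our main example the decentralized optimal control also exists and is unique, yet the centralized equilibria stay at a positive distance from all decentralized strategies. Their limit is driven by a Poisson clock, which is independent of the leader's noise and of the Gaussian fluctuation of the followers' average noise. The leader's gain from centralized information is asymptotic to an explicit multiple of $N^{-2/3}$, involving the first zero of the Airy function. In a variant it has order $N^{-1/2}$, the largest order possible in the family. Finally, we derive a second-order necessary condition for this family, and use it to show that no decentralized optimal control exists on a nonempty open subset of the family.

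\section{Introduction}

Mean field games, introduced by Huang, Malham\'e and Caines \cite{HMC} and by Lasry and Lions \cite{LL}, replace a large population by one representative player. In the Stackelberg version, a leader commits to a strategy before the population responds. With $N$ followers, her strategy is {\it centralized} if it may depend on all the noises, and {\it decentralized} if it depends only on her own noise $W_0$. The usual limit problem keeps only the decentralized strategies.

For {\it linear-quadratic} (LQ, in short) models this gives approximate equilibria with error $O(N^{-1/2})$; see Moon and Ba\c{s}ar \cite{MB} and Wang, Xu, Zhang and Liang \cite{WXZL}. Nonlinear models were studied by Bensoussan, Chau and Yam \cite{BCY}. Huang and Huang \cite{HH} obtained a maximum principle for a decentralized optimal control $u_0^\dag$ of the leader, in terms of a {\it forward-backward stochastic differential equation} (FBSDE, in short). They also proved that $u_0^\dag$ is approximately optimal against decentralized deviations. Bensoussan, Huang, Wang and Yam \cite{BHWY} later obtained rates in a more general model, again for controls adapted to the leader's own filtration.

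Two steps of \cite{HH} are left without proof. The existence of $u_0^\dag$ is assumed. The convergence of the centralized equilibrium to the decentralized one, which motivates the limit problem, is argued heuristically in Subsections 3.2 and 4.2 there. We show that neither step follows from the hypotheses of \cite{HH}, and we compute what the leader loses by decentralizing.

Several ideas that we use come from earlier work. Lotteries are known to help a planner with commitment in nonconvex problems; see Shen and K\"ubler \cite{SK} for a recent study. Cardaliaguet and Rainer \cite{CR} reduced a game with incomplete information to an optimization over martingales, and found optimizers that jump between prescribed curves. Our example is modelled on theirs. Gensbittel and Rainer \cite{GR} noted that such an infimum is in general not attained by Brownian martingales. Bergault, Cardaliaguet and Rainer \cite{BCR} and Djete \cite{Dj} allow extra randomness in their mean field Stackelberg problems, which concern an informed leader and a principal with many agents, respectively. They prove existence and approximation results without rates. Delarue and Foguen Tchuendom \cite{DF} showed that the noise of $N$ players can act as a vanishing viscosity and select a mixture of mean field equilibria.

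We work with a family of scalar games that are LQ except for the followers' control cost, which is smooth and uniformly convex. Let $V_N$ be the leader's centralized value and $V$ her decentralized value. Our results, and their relation to this literature, are as follows.

(i) Every game of the family has a unique centralized equilibrium for each $N$ (Theorem \ref{thm:central}). In the example of Section \ref{sec:example}, with parameter $\gamma=0$, the only decentralized optimal control is $u_0^\dag\equiv0$. The centralized equilibria converge in law to a different policy, under which all followers stop acting at the first jump of a Poisson process (Theorems \ref{thm:dec} and \ref{thm:limit}). Its intensity $\lambda$ can be any nonzero smooth nonnegative function supported in $[1,2]$. The limit is therefore not even a mixture of solutions of the limit problem, in contrast with \cite{DF} and with Lacker's limit theory for mean field control \cite{La}.

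(ii) In the same example, if $\sigma$ is the followers' volatility and $-\omega_1\approx-2.338$ is the first zero of the Airy function, then (Theorem \ref{thm:rate})
\[
\lim_{N\to\infty}N^{2/3}(V-V_N)=4^{-1/3}\omega_1\,\sigma^{4/3}\int_1^2\lambda(t)^{2/3}\exp\Big(-\frac13\int_0^t\lambda(s)\,ds\Big)dt .
\]
The difference $V-V_N$ is the smallest error that a decentralized strategy can have against centralized deviations. It has order $N^{-1}$ for the LQ member of the family. It is $O(N^{-1/2})$ for every member, and a variant of the example attains that order (Theorem \ref{thm:half}). We know of no earlier result of type (i) or (ii) for mean field Stackelberg games.

(iii) In this family, a decentralized optimal control must satisfy a second-order equality in addition to the maximum principle. As a consequence, no such control exists on a nonempty open subset of the family (Theorem \ref{thm:open}).

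These results do not contradict the theorems of \cite{HH}, which assume that $u_0^\dag$ exists and compare it only with decentralized strategies. They limit how those theorems can be strengthened. As in the application in Section 7 of \cite{HH}, our leader has no state. We still let her use $W_0$, so a lack of randomness is not the cause of these effects. It does matter that $W_0$ is absent from the costs; see Remark \ref{rem:scope}.

Section \ref{sec:form} defines the games and Section \ref{sec:central} solves them for finite $N$. Section \ref{sec:example} constructs the example, and Section \ref{sec:limit} determines its asymptotic behaviour. Section \ref{sec:open} proves the nonexistence theorem.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation}

Fix $T=3$ and $\sigma>0$. Let $W_0,W_1,\dots$ be independent one-dimensional Brownian motions. Let $\F$ and $\F^0$ be the augmented filtrations of $(W_0,\dots,W_N)$ and of $W_0$. Write $\|u\|^2=\E\int_0^T|u|^2dt$. The centralized strategy space $\U^c$ of each player consists of the real $\F$-progressive processes with $\|u\|<\infty$. The leader's decentralized space $\U_0$ consists of the $\F^0$-progressive ones. Controls that agree $dt\otimes d\PP$-a.e.\ are identified.

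Let $\mathcal H$ be the space of smooth functions on $[0,T]\times\R$ that vanish outside a compact subset of $[0,T)\times\R$. The letter $C$ denotes a positive constant, which may change from line to line.

\subsection{A family of $1+N$-type leader-follower games}

The following assumption is in force throughout.

\medskip
\noindent{\bf (A2.1)}\ {\it $h\in\mathcal H$, and $R>0$ is so large that $p+R(T-t)\ge1$ on the support of $h$ and the function
\[
\psi(t,p):=p+\frac{h(t,p)}{p+R(T-t)}
\]
satisfies $\frac12\le\psi_p\le2$. The fraction is zero off the support of $h$.}
\medskip

Every $h\in\mathcal H$ admits such an $R$. Let $L(t,u)=\int_0^u\psi(t,\cdot)^{-1}(y)\,dy$, so that $L$ is smooth and $\frac12\le L_{uu}\le2$. Let $r(t)=R(Tt-t^2/2)$. The followers' states and the cost functionals are
\begin{equation}\label{game}
\begin{aligned}
dx_i(t)&=u_i(t)\,dt+\sigma\,dW_i(t),\qquad x_i(0)=0,\qquad i=1,\dots,N,\\
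J_i^N&=\E\int_0^T\big[L(t,u_i)-u_0x_i\big]dt,\\
J_0^N&=\E\int_0^T\big[u_0^2-r(t)u_0+(u_0+R)\,x^{(N)}\big]dt,
\end{aligned}
\end{equation}
where $x^{(N)}=\frac1N\sum_{i=1}^Nx_i$. One may think of $x_i$ as a firm's capacity and of $u_0$ as a subsidy per unit of capacity.

As in \cite{HH}, a {\it centralized optimal equilibrium} consists of a control $u_0\in\U^c$ and the followers' Nash response to it, where $u_0$ minimizes $J_0^N$ when every control is met by its Nash response.

\subsection{The followers' responses and the leader's cost}

For $u_0\in\U^c$, set
\begin{equation}\label{defI}
p(t)=\E\Big[\int_t^Tu_0\,ds\,\Big|\,\F_t\Big],\qquad H(t,p)=p^2+h(t,p),\qquad I(u_0)=\E\int_0^T\big[u_0^2+H(t,p)\big]dt .
\end{equation}
Thus $p$ is the expected remaining subsidy. Let $\eps_N=\sigma/\sqrt N$, and define the Brownian motion $B^N=-N^{-1/2}\sum_{i=1}^NW_i$.

\begin{mylem}\label{lem:red}
For every $u_0\in\U^c$, the unique Nash response is $u_i=\psi(t,p)$, $1\le i\le N$. Under this response,
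\begin{equation}\label{red}
J_0^N=I(u_0)-\eps_N\,\E\int_0^Tu_0B^Ndt .
\end{equation}
If $u_0\in\U_0$, this is also the response in the mean field limit, and the leader's cost equals $I(u_0)$ both for finite $N$ and in the limit.
\end{mylem}

\begin{proof}
By Fubini's theorem, $J_i^N=\E\int_0^T[L(t,u_i)-pu_i-\sigma u_0W_i]dt$. Pointwise minimization gives $u_i=\psi(t,p)$, whatever the other followers do. Hence $x^{(N)}(t)=\int_0^t\psi(s,p)ds-\eps_NB^N(t)$, and
\[
\E\int_0^T(u_0+R)x^{(N)}dt=\E\int_0^T\big[(p+R(T-t))\psi(t,p)-\eps_Nu_0B^N\big]dt .
\]
We have $(p+R(T-t))\psi=H+R(T-t)p$ and $\E\int_0^TR(T-t)p\,dt=\E\int_0^Tru_0\,dt$. This proves \eqref{red}. If $u_0\in\U_0$, then $u_0$ and $p$ are $\F^0$-adapted and independent of $B^N$. In the limit problem the followers' costs are unchanged, and $x^{(N)}(t)$ is replaced by $\E[x_1(t)|\F_t^0]=\int_0^t\psi(s,p)ds$.
\end{proof}

Let $V_N$ be the infimum of \eqref{red} over $\U^c$, and let $V=\inf_{\U_0}I$. Let $V_{\rm det}$ be the infimum of $I$ over deterministic controls. Since $H$ is bounded below,
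\begin{equation}\label{coer}
J_0^N\ge\tfrac12\|u_0\|^2-C\quad\text{uniformly in }N.
\end{equation}
The infimum $V_{\rm det}$ is attained, because weak $L^2$ convergence of deterministic controls implies uniform convergence of $p$.

\begin{Remark}\rm
The game \eqref{game} satisfies the hypotheses of \cite{HH}. We check them in the notation of that paper.

The follower's adjoint variable is $p_1=-p$. We have $\alpha_1=B_1=\psi(t,-p_1)$ and $\Phi=-u_0$, and there are no terminal costs. So the conditions (H2.1), (H2.2), (H5.3), (H6.1) and (H6.2) on the data hold.

The Lipschitz and monotonicity conditions (H5.1) and (H5.2) hold for the state and variational FBSDEs with $G=1$, $\beta_2^1=\frac12$ and all other constants zero. In the leader's adjoint FBSDE, $d\varphi_1=\psi_pK_1dt$ and the generator of $K_1$ is $u_0+R$. There the same conditions hold with $G=-1$.

The uniform propagation of chaos assumed in Section 6 of \cite{HH} holds because $x_i-\E[x_i|\F^0_t]=\sigma W_i$ for every $u_0\in\U_0$.

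Finally, (H6.3) and (H6.3$'$) confine the controls to $L^2$-balls. By \eqref{coer}, sufficiently large balls, independent of $N$, change neither the values nor the optimal controls. We therefore omit this constraint.
\end{Remark}

\section{The centralized optimal equilibrium}\label{sec:central}

It is useful to minimize \eqref{red} in arbitrary filtrations.

\begin{mydef}
An extended control is a progressive process $u$ with $\|u\|<\infty$, defined on any probability space with a filtration $\G$ that satisfies the usual conditions and carries a $\G$-Brownian motion $B$.
\end{mydef}

For an extended control, define $p$ and $I(u)$ by \eqref{defI} with $\G$ in place of $\F$. Take a c\`adl\`ag version of the martingale $M(t)=p(t)+\int_0^tu\,ds$ and write
\[
M(t)=M(0)+\int_0^tl\,dB+M^\perp(t),
\]
where $M^\perp$ is orthogonal to $B$. Since $p(T)=0$, integration by parts gives $\E\int_0^TuB\,dt=\E\int_0^Tl\,dt$. For $\eps>0$ we set
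\[
I_\eps(u):=I(u)-\eps\,\E\int_0^TuB\,dt=I(u)-\eps\,\E\int_0^Tl\,dt .
\]
We shall often use the bounds
\begin{equation}\label{mom}
\E|p(s)|^2\le(T-s)\,\E\int_s^Tu^2dt,\qquad \|l\|^2\le T\|u\|^2 .
\end{equation}

We solve this problem with a decoupling field, as in \cite{MPY}, and a Legendre transform, as in the duality method of \cite{DM}. Constants may depend on $\eps$ in the next two lemmas only.

\begin{mylem}\label{lem:pde}
For every $\eps>0$, the equation
\begin{equation}\label{pde}
f_t+\frac{\eps^2}8f_{xx}-\frac12H_p(t,f)f_x+x=0,\qquad f(T,\cdot)=0,
\end{equation}
has a classical solution, smooth for $t<T$, such that $|f_{xx}|\le C$, $|f(t,0)|\le C(T-t)$ and
\[
C^{-1}(T-t)\le f_x(t,x)\le C(T-t).
\]
\end{mylem}

\begin{proof}
Let $g(t)=\cosh(T-t)$ and substitute $f(t,x)=x\tanh(T-t)+Y(t,x/g)/g$. The equation for $Y(t,z)$ is
\[
Y_t+\frac{\eps^2}{8g^2}Y_{zz}-\frac1g\Big(\frac Yg+\frac{h_p}2\Big)Y_z-\frac12\sinh(T-t)\,h_p=0,\qquad Y(T,\cdot)=0,
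\]
where $h_p$ is evaluated at $(t,z\sinh(T-t)+Y/g)$. This equation is uniformly parabolic and has a bounded source term. Its coefficients are smooth. Since $h\in\mathcal H$, they and their derivatives are bounded on sets where $Y$ is bounded. Such an equation has a classical solution with $Y,Y_z,Y_{zz},Y_t$ bounded and continuous \cite[Chapter V, Theorem 8.1]{LSU}, and the solution is smooth for $t<T$. Hence $f_x$ and $f_{xx}$ are bounded, and $|f(t,0)|\le C(T-t)$.

Differentiating \eqref{pde} shows that $\eta=f_x$ solves the linear equation
\[
\eta_t+\frac{\eps^2}8\eta_{xx}-\frac12H_p\,\eta_x-\frac12(H_{pp}f_x)\,\eta+1=0,\qquad\eta(T,\cdot)=0 .
\]
The drift is Lipschitz and the potential is bounded. The Feynman--Kac formula gives both bounds on $f_x$.
\end{proof}

Let $u^\eps$ be the strong solution of
\begin{equation}\label{ueps}
du^\eps=-\frac12H_p\big(t,f(t,u^\eps)\big)dt+\frac\eps2\,dB,\qquad u^\eps(0)=0,
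\end{equation}
and put $p^\eps=f(t,u^\eps)$. By It\^o's formula,
\begin{equation}\label{peps}
dp^\eps=-u^\eps dt+l^\eps dB,\qquad p^\eps(T)=0,\qquad l^\eps=\frac\eps2f_x(t,u^\eps)\ge0 .
\end{equation}
So $p^\eps$ is the process $p$ associated with $u^\eps$, in any filtration for which $B$ is a Brownian motion. Let $v(\eps)=I_\eps(u^\eps)$.

\begin{mylem}\label{lem:ver}
Every extended control satisfies $I_\eps(u)\ge v(\eps)$, with equality only if $u=u^\eps$.
\end{mylem}

\begin{proof}
Integrating \eqref{pde} in $x$ gives a function $U$ with $U_x=f$, $U(T,\cdot)=0$ and
\[
U_t+\frac{\eps^2}8U_{xx}-\frac12H(t,U_x)+\frac{x^2}2=0 .
\]
For $t<T$, let $\xi(t,\cdot)=f(t,\cdot)^{-1}$ and $\Psi(t,p)=2\sup_x\{px-U(t,x)\}$. Then $\Psi_p=2\xi$, $\Psi_{pp}=2/f_x(t,\xi)\ge C^{-1}$ and $\Psi_t=-2U_t(t,\xi)$. Therefore
\[
\Psi_t+H=\frac14\Psi_p^2+\frac{\eps^2}{2\Psi_{pp}} .
\]
For $s<T$, It\^o's formula now yields
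\begin{align*}
&\E\int_0^s\big[u^2+H(t,p)-\eps l\big]dt+\E\Psi(s,p(s))\\
&\quad=\E\Psi(0,p(0))+\E\int_0^s\Big[\big(u-\xi(t,p)\big)^2+\frac{\Psi_{pp}}2\Big(l-\frac\eps{\Psi_{pp}}\Big)^2\Big]dt+\E\,\mathcal R(s).
\end{align*}
Here $\mathcal R$ collects the second-order and jump terms due to $M^\perp$. It vanishes when $M^\perp=0$, and $\mathcal R(s)\ge C^{-1}[M^\perp](s)$ by convexity. The stochastic integral has mean zero because $\Psi_p$ grows linearly on $[0,s]$.

Lemma \ref{lem:pde} gives $|\Psi(s,p)|\le C\big(p^2/(T-s)+T-s\big)$. By \eqref{mom}, $\E\Psi(s,p(s))\to0$ as $s\uparrow T$. Thus $I_\eps(u)\ge\min_p\Psi(0,p)$, with equality exactly when
\[
p(0)=f(0,0),\qquad u=\xi(t,p),\qquad l=\frac\eps2f_x(t,\xi(t,p)),\qquad M^\perp=0\ \text{ on }[0,T).
\]
These conditions form a stochastic differential equation for $p$ whose coefficients are Lipschitz on each $[0,s]$. By \eqref{peps}, its unique solution is $p^\eps$.
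\end{proof}

\begin{mythm}\label{thm:central}
Let (A2.1) hold. For every $N\ge1$, the game \eqref{game} has a unique centralized optimal equilibrium $(u_0^N,\dots,u_N^N)$. The control $u_0^N$ solves \eqref{ueps} with $\eps=\eps_N$ and $B=B^N$, and $V_N=v(\eps_N)$. Moreover, $V$ is the infimum of $I$ over all extended controls, and for $0<\eps\le\sigma$,
\begin{equation}\label{crude}
\|u^\eps\|\le C,\qquad v(\eps)\le V\le I(u^\eps)\le v(\eps)+C\eps .
\end{equation}
In particular, $0\le V-V_N\le CN^{-1/2}$.
\end{mythm}

\begin{proof}
The statements about the equilibrium follow from Lemmas \ref{lem:red} and \ref{lem:ver}. Given an extended control $u$, adjoin an independent Brownian motion and use it as $B$. This leaves $I(u)$ unchanged and gives $v(\eps)\le I(u)$. Taking $u=0$ and arguing as for \eqref{coer}, we get $\|u^\eps\|\le C$. Hence $I(u^\eps)\le v(\eps)+C\eps$. With $B=W_0$, the control $u^\eps$ belongs to $\U_0$, so $V\le I(u^\eps)$. Finally, $V\le I(u)+C\eps$ for every extended control $u$, and we let $\eps\to0$.
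\end{proof}

Since $u_0^N$ is independent of $W_0$, its projection onto $\U_0$ is its mean. Therefore
\begin{equation}\label{dist}
\inf_{u_0\in\U_0}\|u_0^N-u_0\|^2=\int_0^T\operatorname{Var}\big(u_0^N(t)\big)dt .
\end{equation}

\begin{Remark}\rm
In the LQ case $h=0$, we have $V=0$, $f=x\tanh(T-t)$ and $v(\eps)=-2U(0,0)$. This gives $V-V_N=\sigma^2\log(\cosh T)/(4N)$, and $u_0^N$ converges to the decentralized optimal control $0$.
\end{Remark}

\section{An example and its decentralized optimal control problem}\label{sec:example}

We choose $h$ so that the leader wants $p$ to lie on one of two curves, $0$ and $a(t)$. The upper curve rises during a period in which she wants $p$ to be a martingale. A martingale can follow that curve only if it may jump down to $0$.

Let $\chi:[0,T]\to[0,1]$ be smooth and nondecreasing. Let it equal $0$ on $[0,2]$, $e^{-1/(t-2)}$ just to the right of $2$, and $1$ near $T$. Set
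\[
k(t)=\chi(t)\coth(T-t),\qquad q=k^2-k' .
\]
A computation gives $q=\chi-\chi'\coth(T-t)-\chi(1-\chi)\coth^2(T-t)\le\chi-\chi'$. Hence $q\le1$, $q=0$ on $[0,2]$, and $q=1$ near $T$. We can also fix $t_1\in(2,T)$ with $q\le0$ on $[0,t_1]$.

Let $\lambda\ge0$ be smooth, supported in $[1,2]$ and not identically zero. Set
\[
S(t)=\exp\Big(-\int_0^t\lambda\,ds\Big),\qquad a(t)=\exp\int_0^t(\lambda-k)\,ds .
\]
Then $a=1$ on $[0,1]$, $a=1/S$ on $[0,2]$, and $a(2)>1$. Near $T$, the function $a$ is a multiple of $\sinh(T-t)$.

Let $w$ be a smooth function such that
\begin{equation}\label{well}
w(y)\ge\min\{y^2,(y-1)^2\},\qquad w(y)=y^2\ \text{ off }(\tfrac12,\tfrac32),\qquad w(y)=(y-1)^2\ \text{ near }1 .
\end{equation}
Let $\pi\ge0$ be smooth, with compact support in $(0,1)\times(-\frac12,\frac12)$ and $\int_0^1\pi(t,0)dt>0$. The example is the following.

\medskip
\noindent{\bf (A4.1)}\ {\it For some $\gamma\ge0$,}
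\[
h(t,p)=(1-q(t))\big[a(t)^2w(p/a(t))-p^2\big]+\gamma\,\pi(t,p).
\]

This function belongs to $\mathcal H$. Define
\[
\Gamma(t,p):=H(t,p)-q(t)p^2=(1-q)a^2w(p/a)+\gamma\pi\ge0 .
\]
It vanishes at $p=a(t)$ for all $t$, and at $p=0$ for $t\ge1$. Moreover,
\begin{equation}\label{gap}
\Gamma(t,p)\ge\min\{p^2,(p-a(t))^2\}\qquad\text{for }t\le t_1 .
\end{equation}

\begin{mylem}\label{lem:sq}
Let (A4.1) hold. For every extended control and every $s\in[0,T)$,
\begin{equation}\label{sq}
\E\int_s^T\big[u^2+H(t,p)\big]dt=k(s)\E|p(s)|^2+\E\int_s^T\big[(u-kp)^2+\Gamma(t,p)\big]dt+\E\int_{(s,T)}k\,d[M].
\end{equation}
\end{mylem}

\begin{proof}
We have $d(kp^2)=(k'p^2-2kpu)dt+2kp(t-)\,dM+k\,d[M]$. By \eqref{mom}, $k(t)\E|p(t)|^2\to0$ as $t\uparrow T$. Integrate, take expectations, and use $u^2+H+k'p^2-2kpu=(u-kp)^2+\Gamma$.
\end{proof}

Let $\tau$ be the first jump time of a Poisson process with intensity $\lambda$, with $\tau=T$ if there is no jump. Thus $\PP(\tau>t)=S(t)$ for $t<T$.

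\begin{mythm}\label{thm:dec}
Let (A2.1) and (A4.1) hold. Then $V=0$. If $\gamma=0$, then $u_0^\dag\equiv0$ is the unique decentralized optimal control. If $\gamma>0$, there is no decentralized optimal control, and $V_{\rm det}>0$.
\end{mythm}

\begin{proof}
Lemma \ref{lem:sq} with $s=0$ gives $I\ge0$. In the filtration of the Poisson process, take $u=ka\one_{\{\tau=T\}}$. This control is adapted, since it vanishes on $[0,2]$. On $(2,T)$ we have $ka=-a'$, so $p(t)=a(t)\one_{\{t<\tau\}}$ there. For $t\le2$,
\[
p(t)=a(2)\frac{S(2)}{S(t)}\one_{\{t<\tau\}}=a(t)\one_{\{t<\tau\}} .
\]
Since $\tau\ge1$ and $M$ is constant after time $2$, every term on the right of \eqref{sq} vanishes for $s=0$. Theorem \ref{thm:central} gives $V=0$.

Suppose that $u\in\U_0$ and $I(u)=0$. As $\F^0$ is a Brownian filtration, $p$ is continuous and $p(0)$ is deterministic. By \eqref{sq} and \eqref{gap}, on $[0,2]$ we have $u=0$ and $p(t)\in\{0,a(t)\}$. So $p$ is a martingale on $[0,2]$, and by continuity it equals either $0$ or $a$ there. The second case is impossible because $a(2)>a(0)$. On $(2,T)$ we have $k>0$, and \eqref{sq} gives $dp=-kp\,dt$. Hence $p\equiv0$ and $u\equiv0$.

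The remaining claims follow because $I(0)=\gamma\int_0^1\pi(t,0)dt$ and $V_{\rm det}$ is attained.
\end{proof}

\section{Asymptotic limit of the centralized equilibrium}\label{sec:limit}

Assumptions (A2.1) and (A4.1) hold in all lemmas of this section. Let $-\omega_1$ be the largest zero of the Airy function $\operatorname{Ai}$, and set
\[
\kappa=4^{-1/3}\omega_1,\qquad C_\lambda=\kappa\int_1^2(\lambda a)^{2/3}S\,dt=\kappa\int_1^2\lambda^{2/3}S^{1/3}dt>0 .
\]

\subsection{An auxiliary Riccati equation}

For $c>0$, let $\varphi$ solve $\varphi''=4(x-c)\varphi$ with $\varphi(0)=0$ and $\varphi'(0)=1$. Let $x_1\le\infty$ be its first positive zero. On $(0,x_1)$, the function $y=-\varphi'/(2\varphi)$ satisfies
\begin{equation}\label{ric}
\tfrac12y'=y^2+c-x,\qquad y''=4yy'-2,\qquad y(0+)=-\infty .
\end{equation}
This Riccati equation is familiar from slow passage through a fold \cite{MR}.

\begin{mylem}\label{lem:cell}
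(i) If $c>\kappa$, there is a function $\theta\in C^2(\R)$ with $\theta(0)=0$, $\theta''>0$, $0<\theta'\le C$ and $\theta'(-\infty)=0$, such that
\[
\frac1{2\theta''(z)}+\theta'(z)=z^2+c,\qquad z\in\R .
\]
(ii) If $0<c<\kappa$, then $y'$ has a first zero $x_*\in(0,x_1)$. For $0<\eta<x_*$, the mean of $y'-y^2$ under the probability density proportional to $\varphi^2$ on $[\eta,x_*]$ equals $c-\eta$.
\end{mylem}

\begin{proof}
The function $\mathcal A(x)=\operatorname{Ai}(4^{1/3}(x-c))$ solves the same equation as $\varphi$. It has a simple zero at $c-\kappa$ and is positive to the right of it. Both $\mathcal A$ and $\mathcal A'$ vanish at $+\infty$. The Wronskian $\mathcal W=\varphi'\mathcal A-\varphi\mathcal A'$ is constant, and $(\varphi/\mathcal A)'=\mathcal W/\mathcal A^2$.

(i) Suppose that $x_1=\infty$. Evaluating at $c-\kappa>0$ gives $\mathcal W<0$. Then $\varphi/\mathcal A\to-\infty$, a contradiction. So $x_1<\infty$ and $y(x_1-)=+\infty$. By \eqref{ric}, $y'>0$ near $0$, and $y''=-2$ at every zero of $y'$. After a zero, $y'$ would therefore stay negative, which is impossible. Thus $y$ is an increasing diffeomorphism of $(0,x_1)$ onto $\R$. Take $\theta'=y^{-1}$.

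(ii) Now $\mathcal W=\mathcal A(0)>0$, so $x_1=\infty$. Suppose that $y'>0$ everywhere. Then $y^2>x-c$, so $y\to+\infty$. Hence $\varphi$ is eventually positive, decreasing and convex, and both $\varphi$ and $\varphi'$ are bounded. This forces $\mathcal W=0$, a contradiction. So $x_*$ exists.

By \eqref{ric}, $(\varphi^2y')'=-2\varphi^2$. Multiply by $x-\eta$ and integrate over $[\eta,x_*]$. This shows that $\frac12y'$ and $x-\eta$ have the same mean. It remains to note that $y'-y^2=\frac12y'-x+c$.
\end{proof}

\subsection{The lower bound on the leader's gain}

The leader gains by letting $p$ follow $B$ within distance $O(\eps^{2/3})$ of the upper curve. She keeps $p$ in this band by varying the jump intensity. The diffusion used below is a reflected analogue of that of Ferrari and Spohn \cite{FS}.

\begin{mylem}\label{lem:test}
$\limsup_{\eps\to0}\eps^{-4/3}v(\eps)\le-C_\lambda$.
\end{mylem}

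\begin{proof}
Fix $c$ and $\eta$ as in Lemma \ref{lem:cell}(ii). Let $b\ge0$ be smooth and not identically zero, with compact support in $\{\lambda>0\}$, and with $b^3<\lambda a$ on its support. On $[0,2]$, let $X$ solve the reflected equation in $[\eta,x_*]$
\[
dX=-2\eps^{-2/3}b^2y(X)\,dt+\eps^{-1/3}b\,dB+dK^--dK^+ ,
\]
where $K^-$ and $K^+$ increase only at $\eta$ and at $x_*$, respectively. Take $X(0)$ independent of $B$, with density proportional to $\varphi^2$. Since $-2y=\varphi'/\varphi$, every $X(t)$ has this law.

Set $Q=a+\eps^{2/3}b\,y(X)$. By It\^o's formula, \eqref{ric} and $y'(x_*)=0$,
\begin{align*}
dQ&=dD+\eps^{1/3}b^2y'(X)\,dB,\\
dD&:=\big(\lambda a-b^3+\eps^{2/3}b'y(X)\big)dt+\eps^{2/3}b\,y'(\eta)\,dK^- .
\end{align*}
The functions $y$ and $y'$ are bounded on $[\eta,x_*]$. So for small $\eps$, the process $D$ is nondecreasing, $Q\ge\frac12$, and $\Gamma(t,Q)=(Q-a)^2$. With $\Lambda(t)=\int_0^tQ^{-1}dD$, we obtain
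\begin{equation}\label{Qmart}
Q(t)e^{-\Lambda(t)}=1+\eps^{1/3}\int_0^te^{-\Lambda}b^2y'(X)\,dB .
\end{equation}
In particular, $e^{-\Lambda(t)}\to1/a(t)=S(t)$ in $L^2$, uniformly on $[0,2]$.

Let $\tilde\tau$ be the first time in $[0,2]$ at which $\Lambda$ reaches an independent standard exponential variable. Set $\tilde\tau=T$ if there is no such time. Note that $\tilde\tau\ge1$. Let $\G$ be the augmented filtration generated by $X(0)$, $B$ and the process $\one_{\{\tilde\tau\le t\}}$. Then $B$ is a $\G$-Brownian motion. Take the extended control $u=ka\one_{\{\tilde\tau=T\}}$. Since $Q(2)=a(2)$, \eqref{Qmart} gives, for $t\le2$,
\[
p(t)=\one_{\{t<\tilde\tau\}}e^{\Lambda(t)}\,\E\big[Q(2)e^{-\Lambda(2)}\,\big|\,X(0),B(s),s\le t\big]=Q(t)\one_{\{t<\tilde\tau\}} .
\]
For $t\ge2$ we have $p(t)=a(t)\one_{\{\tilde\tau=T\}}$. Hence \eqref{sq} and \eqref{Qmart} yield
\begin{equation}\label{testcost}
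\begin{aligned}
I(u)&=\eps^{4/3}\,\E\int_0^2e^{-\Lambda}b^2y(X)^2dt,\\
\E\int_0^TuB\,dt&=\E\big[Q(2)e^{-\Lambda(2)}B(2)\big]=\eps^{1/3}\,\E\int_0^2e^{-\Lambda}b^2y'(X)\,dt .
\end{aligned}
\end{equation}
By Lemmas \ref{lem:ver} and \ref{lem:cell}(ii),
\[
\eps^{-4/3}v(\eps)\le-\E\int_0^2e^{-\Lambda}b^2\,(y'-y^2)(X)\,dt\longrightarrow-(c-\eta)\int_0^2b^2S\,dt .
\]
Let $b$ tend to $(\lambda a)^{1/3}$ pointwise. Then let $\eta\downarrow0$, and finally $c\uparrow\kappa$.
\end{proof}

\subsection{The upper bound on the leader's gain}

Realize all the controls $u^\eps$ with one Brownian motion $B$. Write $(u,p,l)$ for $(u^\eps,p^\eps,l^\eps)$, and set
\[
e=u-kp,\qquad A_t=\{p(t)>a(t)/2\},\qquad\rho(t)=|p(t)-a(t)\one_{A_t}| .
\]
Thus $\rho(t)$ is the distance from $p(t)$ to $\{0,a(t)\}$. By \eqref{gap}, \eqref{sq}, \eqref{crude} and $V=0$,
\begin{equation}\label{small}
\|e\|^2+\E\int_0^{t_1}\rho^2dt+\E\int_0^Tkl^2dt\le I(u)\le C\eps .
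\end{equation}
By \eqref{mom} and \eqref{crude}, $\sup_t\E|p(t)|^2$ and $\|l\|$ are bounded. Since $aS=\exp(-\int_0^tk\,ds)$, the process $Z=p/(aS)$ satisfies
\begin{equation}\label{Z}
dZ=(aS)^{-1}(-e\,dt+l\,dB),\qquad t<T .
\end{equation}

\begin{mylem}\label{lem:conc}
Every sequence $\eps\to0$ has a subsequence with the following property. There are $m\in[0,1]$ and a set $\mathcal T\subset(0,T)$ of full measure such that $p(0)\to m$ and, for $s<t$ in $\mathcal T$,
\[
\E\rho(t)^2\to0,\qquad\PP(A_t)\to mS(t),\qquad\PP(A_t\setminus A_s)\to0 .
\]
\end{mylem}

\begin{proof}
The numbers $p(0)$ are deterministic and bounded. By \eqref{small}, along a subsequence $p(0)\to m$ and $\E\rho(t)^2\to0$ for a.e.\ $t\le t_1$. Fix such a time $t_0\in(2,t_1)$. On $[t_0,T)$, the function $k$ is bounded away from zero and $S$ is constant. So \eqref{small} and \eqref{Z} give $p(t)/a(t)-p(t_0)/a(t_0)\to0$ in $L^2$ for $t_0<t<T$. Therefore $\E\rho(t)^2\to0$ for these $t$ too.

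For $t\in\mathcal T$, we now have $Z(t)-\one_{A_t}/S(t)\to0$ in $L^2$. By \eqref{small} and \eqref{Z},
\[
\E Z(t)\to m,\qquad\E\big[(Z(t)-Z(s))\one_{A_s^c}\big]\to0 .
\]
These give the last two limits. Taking $t<1$ shows that $m\in[0,1]$.
\end{proof}

\begin{mylem}\label{lem:upper}
Along the subsequence of Lemma \ref{lem:conc}, $\liminf\eps^{-4/3}v(\eps)\ge-mC_\lambda$.
\end{mylem}

\begin{proof}
Fix $c>\kappa$ and take $\theta$ from Lemma \ref{lem:cell}(i). For $\mu>0$, let $\beta_\mu=(\eps^2\mu)^{1/3}$ and $\Theta_\mu(z)=\eps^2\theta(z/\beta_\mu)$. Then
\begin{equation}\label{scaled}
\frac{\eps^2}{2\Theta_\mu''(z)}+\mu\Theta_\mu'(z)=z^2+c\beta_\mu^2,\qquad\mu\Theta_\mu'(z)=\beta_\mu^2\,\theta'(z/\beta_\mu).
\end{equation}
Fix $\delta>0$ and a partition $0=s_0<s_1<\dots<s_n$, with $s_1,\dots,s_n\in\mathcal T$ and $2<s_n<t_1$. The constants below may depend on these choices. On $[s_j,s_{j+1}]$, set
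\[
\mu=\mu_j=\delta+\max_{[s_j,s_{j+1}]}\lambda a,\qquad F(t,p)=\Theta_\mu(p-a(t))+\Theta_\delta(-p).
\]
From $\eps l\le\frac12F_{pp}l^2+\eps^2/(2F_{pp})$ and It\^o's formula, we get
\begin{equation}\label{itoF}
\eps\,\E\int_{s_j}^{s_{j+1}}l\,dt\le\E\Big[F(t,p(t))\Big]_{s_j}^{s_{j+1}}+\E\int_{s_j}^{s_{j+1}}\Big[\frac{\eps^2}{2F_{pp}}+a'\Theta_\mu'(p-a)+uF_p\Big]dt .
\end{equation}

We first bound the boundary terms. We have $\theta(z)\le Cz^+$, so $F(t,p(t))\le C\eps^{4/3}\rho(t)$. Since $s_{j+1}\in\mathcal T$, this gives $\E F(s_{j+1},p(s_{j+1}))\le o(\eps^{4/3})$. Since $\theta'(-\infty)=0$, for every $\eta>0$ we have $\theta(z)\ge-\eta|z|-C_\eta$. As $\E|p(s_j)|$ is bounded, this gives $\E F(s_j,p(s_j))\ge-o(\eps^{4/3})$.

Next, $a'=(\lambda-k)a$ and $u=e+kp$. Both $(p-a)^+$ and $(-p)^+$ are at most $\rho$. Hence
\begin{align*}
a'\Theta_\mu'(p-a)+uF_p&=\lambda a\,\Theta_\mu'(p-a)+eF_p+k\big[(p-a)\Theta_\mu'(p-a)-p\,\Theta_\delta'(-p)\big]\\
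&\le\mu\Theta_\mu'(p-a)+C\eps^{4/3}(|e|+\rho).
\end{align*}
By \eqref{small}, the last term contributes $o(\eps^{4/3})$ to \eqref{itoF}.

On $A_t$ we use $F_{pp}\ge\Theta_\mu''(p-a)$, and off $A_t$ we use $F_{pp}\ge\Theta_\delta''(-p)$. By \eqref{scaled},
\[
\frac{\eps^2}{2F_{pp}}+\mu\Theta_\mu'(p-a)\le\rho^2+c\beta_\mu^2\one_{A_t}+c\beta_\delta^2+\beta_\mu^2\,\theta'\Big(-\frac a{2\beta_\mu}\Big).
\]
The last term is $o(\eps^{4/3})$, uniformly on $[0,t_1]$. Substituting into \eqref{itoF} and using Lemma \ref{lem:conc}, we obtain
\[
\eps\,\E\int_{s_j}^{s_{j+1}}l\,dt\le\E\int_{s_j}^{s_{j+1}}\rho^2dt+c\,\eps^{4/3}\int_{s_j}^{s_{j+1}}\big(m\mu_j^{2/3}S+\delta^{2/3}\big)dt+o(\eps^{4/3}).
\]
On $[s_n,T)$ we have $\eps l\le kl^2+C\eps^2$. Now $v(\eps)=I(u)-\eps\,\E\int_0^Tl\,dt$, so the first inequality in \eqref{small} gives
\[
\liminf\eps^{-4/3}v(\eps)\ge-c\sum_{j=0}^{n-1}\int_{s_j}^{s_{j+1}}\big(m\mu_j^{2/3}S+\delta^{2/3}\big)dt .
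\]
Let the mesh and $\delta$ tend to zero, and let $c\downarrow\kappa$.
\end{proof}

\begin{mythm}\label{thm:rate}
Let (A2.1) and (A4.1) hold. Then
\[
\lim_{N\to\infty}N^{2/3}(V-V_N)=4^{-1/3}\omega_1\,\sigma^{4/3}\int_1^2\lambda(t)^{2/3}S(t)^{1/3}dt .
\]
\end{mythm}

\begin{proof}
Along the subsequence of Lemma \ref{lem:conc}, Lemmas \ref{lem:test} and \ref{lem:upper} give $mC_\lambda\ge C_\lambda$. Hence $m=1$ and $\eps^{-4/3}v(\eps)\to-C_\lambda$. Every sequence has such a subsequence, so the limit holds as $\eps\to0$. Finally, $V=0$ and $V_N=v(\sigma N^{-1/2})$.
\end{proof}

A flat well gives the largest order allowed by Theorem \ref{thm:central}.

\begin{mythm}\label{thm:half}
Choose $\eta_0\in(0,\frac12)$ with $(1-\eta_0)a(2)>1+\eta_0$. In (A4.1), take $\gamma=0$ and replace \eqref{well} by the following conditions: $w\ge0$, $w(y)=y^2$ off $(\frac12,\frac32)$, and the zero set of $w$ is $\{0\}\cup[1-\eta_0,1+\eta_0]$. Let (A2.1) hold. Then $u_0^\dag\equiv0$ is the unique decentralized optimal control, and
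\[
C^{-1}N^{-1/2}\le V-V_N\le CN^{-1/2}\qquad\text{for all }N\ge1 .
\]
\end{mythm}

\begin{proof}
Identity \eqref{sq} still holds with $\Gamma\ge0$, so $V=I(0)=0$. If $u\in\U_0$ and $I(u)=0$, then on $[0,2]$ the process $p$ is a continuous martingale and $p/a$ stays in one component of the zero set of $w$. The upper component would give $1+\eta_0\ge p(0)=\E p(2)\ge(1-\eta_0)a(2)$, which is false. So $u\equiv0$, as in Theorem \ref{thm:dec}.

Now take the control $u$ constructed in Lemma \ref{lem:test}, for one fixed parameter value so small that also $|Q/a-1|\le\eta_0$. Then $I(u)=0$. The second line of \eqref{testcost} gives $\E\int_0^TuB\,dt>0$. Hence $v(\eps)\le I_\eps(u)\le-C^{-1}\eps$ for every $\eps>0$. The upper bound is in Theorem \ref{thm:central}.
\end{proof}

\subsection{The limit of the equilibrium strategies}

\begin{mythm}\label{thm:limit}
Let (A2.1) and (A4.1) hold. There are random times $\tau_N\in[0,T]$, measurable with respect to $B^N$, such that the following hold as $N\to\infty$.

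(i) With $\bar p^N(t)=a(t)\one_{\{t<\tau_N\}}$,
\[
\|u_0^N-k\bar p^N\|+\max_{1\le i\le N}\|u_i^N-\psi(\cdot,\bar p^N)\|\to0 .
\]

(ii) The triple $(W_0,B^N,\tau_N)$ converges in law to a triple with independent components. Its third component has the law of the Poisson time $\tau$.

(iii) The centralized equilibrium stays away from all decentralized strategies:
\[
\inf_{u_0\in\U_0}\|u_0^N-u_0\|^2\to S(2)\big(1-S(2)\big)\int_2^Ta'(t)^2dt>0 .
\]
\end{mythm}

\begin{proof}
It suffices to argue along the subsequences of Lemma \ref{lem:conc}. On these, $m=1$ by the proof of Theorem \ref{thm:rate}. Let $\tau^\eps=\int_0^T\one_{A_t}dt$, and let $\tau_N$ be this functional for $\eps=\eps_N$ and $B=B^N$.

(i) For each outcome, the set of times $s<\tau^\eps$ at which $A_s$ fails has the same length $\Delta$ as the set of times $t>\tau^\eps$ at which $A_t$ holds. Hence
\[
\E\Delta^2\le\iint_{s<t}\PP(A_t\setminus A_s)\,ds\,dt\to0,
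\]
and so
\begin{equation}\label{ind}
\E\int_0^T\big|\one_{A_t}-\one_{\{t<\tau^\eps\}}\big|dt\to0 .
\end{equation}
With Lemma \ref{lem:conc}, this gives $\|p-a\one_{\{t<\tau^\eps\}}\|\to0$. The claim for the followers holds because $\psi$ is Lipschitz. By \eqref{small}, the claim for the leader holds on every interval $[0,s]$ with $s<T$. For $s\in\mathcal T$ close to $T$ we have $H=p^2$ on $[s,T]$, so \eqref{sq} and \eqref{small} give
\[
\limsup\E\int_s^Tu^2dt\le k(s)a(s)^2 .
\]
The right side tends to zero as $s\uparrow T$, and $ka$ is bounded. This proves (i).

(ii) We have $v(2\eps)\le I_{2\eps}(u^\eps)=v(\eps)-\eps\,\E\int_0^Tl\,dt$. Hence $\E\int_0^Tl\,dt=O(\eps^{1/3})$. Since $l\ge0$ and $\|l\|\le C$, it follows that $l\to0$ weakly in $L^2(dt\otimes d\PP)$.

For a bounded deterministic function $\alpha$, let $\mathcal E$ be the stochastic exponential of $\int\alpha\,dB$. By \eqref{Z}, for $t\in\mathcal T$,
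\[
\E[\mathcal E(T)Z(t)]=p(0)+\E\int_0^t\mathcal E\,(aS)^{-1}(\alpha l-e)\,ds\to1 .
\]
Thus $\E[\mathcal E(T)\one_{A_t}]\to S(t)$. The variables $\mathcal E(T)$ span a dense subspace of the square integrable functionals of $B$. So $\E[\Xi\one_{A_t}]\to S(t)\,\E\Xi$ for every such functional $\Xi$. If $\Xi$ is bounded and $\phi\in C^1([0,T])$, then \eqref{ind} gives
\[
\E[\Xi\,\phi(\tau^\eps)]=\phi(0)\,\E\Xi+\int_0^T\phi'(t)\,\E\big[\Xi\one_{\{t<\tau^\eps\}}\big]dt\to\E\Xi\cdot\E\phi(\tau).
\]
Since $W_0$ is independent of $(B^N,\tau_N)$, this proves (ii).

(iii) This follows from \eqref{dist}, (i) and (ii), because $ka=-a'\one_{\{t>2\}}$.
\end{proof}

\section{Nonexistence of the decentralized optimal control on an open set}\label{sec:open}

We return to a general $h\in\mathcal H$. The maximum principle of \cite{HH} comes from perturbing the values of the control. The leader can also change the time at which information is released, and this gives a further necessary condition. It is related to the identities that Evans \cite{Ev} obtained by the adjoint method for nonconvex Hamilton--Jacobi equations.

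\begin{mylem}\label{lem:second}
Let (A2.1) hold. Let $u\in\U_0$ be a decentralized optimal control, and write $dp=-u\,dt+l\,dW_0$. Then
\[
H_{pp}(t,p(t))\,l(t)^2=0,\qquad dt\otimes d\PP\text{-a.e.}
\]
\end{mylem}

\begin{proof}
By Theorem \ref{thm:central}, $u$ minimizes $I$ over controls in arbitrary filtrations, since an independent $B$ can always be adjoined. Let $\zeta(t)=H_{pp}(t,p(t))$, a bounded continuous process. Let $\delta=T/n$ and $s_j=j\delta$. For $t\in[s_j,s_{j+1})$, write $\underline t=s_j$ and $\overline t=s_{j+1}$. We make two modifications, each on a single set $E\times[s_j,s_{j+1})$ with $E\in\F^0_{s_j}$.

{\it Earlier information.} On this set, replace $\F_t^0$ by $\F^0_{\overline t}$ and keep $u$. There $p(t)$ becomes $p(t)+M(\overline t)-M(t)$, and elsewhere it is unchanged. Optimality and It\^o's formula give
\[
\E\Big[\one_E\int_{s_j}^{s_{j+1}}\!\!\int_t^{\overline t}H_{pp}\big(t,p(t)+M(s)-M(t)\big)\,l(s)^2ds\,dt\Big]\ge0 .
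\]
Take $E=\{\zeta(s_j)<0\}$, sum over $j$, and divide by $\delta$. The value of $H_{pp}$ here differs from $\zeta(s_j)$ by a bounded error, which tends to zero uniformly along each path. By dominated convergence, with $\zeta^-$ the negative part of $\zeta$,
\[
\E\int_0^T\frac{s-\underline s}\delta\,\zeta^-(s)\,l(s)^2ds\le o(1).
\]
The weight $(s-\underline s)/\delta$ converges to $\frac12$ weak-$*$ in $L^\infty(0,T)$. Hence $\zeta^-l^2=0$ a.e.

{\it Later information.} On the same kind of set, replace $\F^0_t$ by $\F^0_{\underline t}$, and $u(t)$ by $\tilde u(t)=\E[u(t)|\F^0_{\underline t}]$. There $p(t)$ becomes $\tilde p(t)=p(\underline t)-\int_{\underline t}^t\tilde u\,ds$, and elsewhere it is unchanged. The norm of the control does not increase. So optimality gives
\[
\E\Big[\one_E\int_{s_j}^{s_{j+1}}\big(H(t,p)-H(t,\tilde p)\big)dt\Big]\le0 .
\]
Write $p=\tilde p+\hat M-\varrho$, where $\hat M(t)=M(t)-M(\underline t)$ and $\varrho(t)=\int_{\underline t}^t(u-\tilde u)ds$. Then $\|\hat M\|^2\le C\delta$, $\|\varrho\|^2\le C\delta^2$ and $\E[\varrho(t)|\F^0_{\underline t}]=0$. Moreover,
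\[
\big|H(t,p)-H(t,\tilde p+\hat M)+H_p(t,\tilde p)\varrho\big|\le C|\varrho|\big(|\hat M|+|\varrho|\big).
\]
So replacing $p$ by $\tilde p+\hat M$ causes a total error $O(\delta^{3/2})$ after summing over $j$. By It\^o's formula,
\[
\E\big[\one_E\big(H(t,\tilde p+\hat M)-H(t,\tilde p)\big)\big]=\frac12\E\Big[\one_E\int_{\underline t}^tH_{pp}\big(t,\tilde p(t)+\hat M(s)\big)\,l(s)^2ds\Big].
\]
Also $\E\sup_t|\tilde p(t)-p(\underline t)|^2\le\delta\|u\|^2$. Take $E=\{\zeta(s_j)>0\}$ and pass to the limit as before, now with the weight $(\overline s-s)/\delta$. We obtain $\zeta^+l^2=0$ a.e.
\end{proof}

\begin{mythm}\label{thm:open}
(i) Let (A2.1) hold, and suppose that for each $t$ the function $H_{pp}(t,\cdot)$ has no zero of infinite order. Then every decentralized optimal control is deterministic, and one exists if and only if $V=V_{\rm det}$.

(ii) There is a nonempty set $\mathcal O\subset\mathcal H$, open in the $C^4$ norm, with the following property. For every $h\in\mathcal O$ and every $R$ as in (A2.1), no decentralized optimal control exists, and
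\[
\liminf_{N\to\infty}\ \inf_{u_0\in\U_0}\|u_0^N-u_0\|>0 .
\]
\end{mythm}

\begin{proof}
(i) Let $u\in\U_0$ be optimal. By the occupation time formula, the quadratic variation of a continuous semimartingale does not charge its zero set. Applied to $\partial_p^jH(t,p(t))$, this shows that $\partial_p^{j+1}H(t,p)\,l=0$ a.e.\ on $\{\partial_p^jH(t,p)=0\}$. By Lemma \ref{lem:second} and induction, $\partial_p^jH(t,p)=0$ for all $j\ge2$, a.e.\ on $\{l\ne0\}$. Hence $l=0$ a.e.

The first variation of $I$ gives $2u(t)+\int_0^tH_p(s,p)ds=0$. So $(u,p)$ solves
\[
\dot u=-\tfrac12H_p(t,p),\qquad\dot p=-u,
\]
with deterministic initial values, and $u$ is deterministic. The last claim follows because $V_{\rm det}$ is attained.

(ii) Let $\mathcal O$ consist of those $h$ for which
\[
V<V_{\rm det}\qquad\text{and}\qquad\inf_{t,p}\big(|H_{pp}|+|\partial_p^3H|+|\partial_p^4H|\big)>0 .
\]
Both values are Lipschitz functions of $h$ in the uniform norm, so $\mathcal O$ is open.

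To see that it is nonempty, take $h$ from (A4.1) with $\gamma>0$. It satisfies the first condition by Theorem \ref{thm:dec}. Let $\phi\in\mathcal H$ equal $1$ near the support of $h$, and consider
\[
h+\phi\cdot(c_2p^2+c_3p^3+c_4p^4).
\]
For each $(t,p)$ in the support of $h$, exactly one vector $(c_2,c_3,c_4)$ makes all three derivatives vanish. This vector is a smooth function of the two variables $(t,p)$, so these vectors form a null set in $\R^3$. Off the support of $h$, small coefficients give $H_{pp}\ge1$. Hence almost every sufficiently small vector gives an element of $\mathcal O$.

For $h\in\mathcal O$, part (i) excludes a decentralized optimal control. Suppose that the distance \eqref{dist} tends to zero along a subsequence. The functional $I$ is Lipschitz on bounded sets, and $I(u_0^N)\to V$ by \eqref{crude}. So the deterministic controls $\E u_0^N$ satisfy $I(\E u_0^N)\to V$ along that subsequence. This contradicts $V<V_{\rm det}$.
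\end{proof}

\begin{Remark}\label{rem:scope}\rm
The set $\mathcal O$ is open within the family \eqref{game}, where $W_0$ does not enter the costs. If one gives the leader the state $x_0=\sigma_0W_0$ with $\sigma_0>0$ and adds $-u_0x_0$ to her running cost, her decentralized cost becomes $I_{\sigma_0}$ with $B=W_0$. By Lemma \ref{lem:ver}, it then has a unique minimizer for every $h$. So a nondegenerate coupling with the leader's noise can restore existence, but the hypotheses of \cite{HH} do not require such a coupling.
\end{Remark}

\end{document}
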